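# Sharp Thresholds for Exact Recovery in the Binomial $n$ Problem on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to recover true counts exactly from binomially underreported ones when the discovery probabilities are unknown. The counts have order $n\to\infty$ and the probabilities have order $p$, with $np\ge1$ and $p$ bounded away from one. A single count requires order $(n/p)^2$ replicates. Unequal counts turn out to be far cheaper, because a wrong rescaling rarely keeps all of them integers.

We first take one observation per node of a connected bounded-degree graph, with counts determined by i.i.d. covariates. For rounded log-linear counts, bounded covariates with a regular density, and sufficiently smooth probabilities, the recoverable fraction of counts jumps from zero to one at an explicit constant times $(n/p)\log(n/p)$ nodes. For a fixed number $K\ge2$ of equally likely categories, the threshold for a typical count vector is $(n/p+n^2\rho)^{1+1/K}$, where $\rho$ measures the roughness of the probabilities. For a constant probability and uniform priors, we express the optimal success probability at the threshold through the Voronoi cell of a random lattice. Finally, on a fixed graph without covariates, with log-probabilities in a known subspace, typical counts need $(n/p)^{1+\theta}$ replicates per node, for an explicit exponent $\theta$. Each threshold comes with a lower bound for all estimators.

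## 1 Introduction

Records of emergency calls, infections and animal sightings miss an unknown share of the events they are meant to count. A standard model for the count recorded in region $i$ is $y_i\sim\operatorname{Binomial}(n_i,p_i)$. Neither the true count $n_i$ nor the discovery probability $p_i$ is known.

The mean of $y_i$ does not change when $n_i$ is multiplied and $p_i$ is divided by the same factor. This is the source of the binomial $n$ problem. Jiang and Xie [1] proposed to replace replication by structure: $\log p_i$ is smooth on a graph, and $\log n_i$ is linear in covariates. Their algorithm GRAUD is guaranteed to be exact when there is no sampling or model noise and a null-space condition holds. That condition forbids an intercept, so it removes the unknown overall level of underreporting by assumption.

We ask when the true counts can be recovered exactly with binomial noise and an unknown level. The answer depends on a fact that a convex relaxation discards: the counts are integers.

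Suppose that $M$ observations are shared among $K$ different counts of order $n$, and put $\sigma^2=n/p$. Sample means confine the count vector to a tube of width $\sigma/\sqrt M$. Sample variances limit the length of the tube to $\sigma^2/\sqrt M$. For $K=1$ the length must fall below one, which takes $M\gg\sigma^4$. For $K\ge2$ it is typically enough that the *volume* fall below one, which takes $M\gg\sigma^{2+2/K}$.

We prove the following thresholds, for $n\to\infty$, $np\ge1$ and $p$ bounded away from one. The first row is the classical case.

| Counts | Discovery probabilities | Threshold |
|---|---|---|
| One count | constant | $(n/p)^2$ replicates |
| Rounded log-linear, continuous covariates | roughness $\rho\ll1/(np)$ | $(n/p)\log(n/p)$ nodes, with exact constant (Theorem 1) |
| Typical counts in $K\ge2$ categories | any roughness $\rho$ | $(n/p+n^2\rho)^{1+1/K}$ nodes (Theorem 2) |
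| Typical counts on a fixed graph, no covariates | $\log p$ in a subspace | $(n/p)^{1+\theta}$ replicates per node (Theorem 4) |

Theorems 1 and 2 use one observation per node, i.i.d. covariates that determine the counts, and any connected graph of bounded degree. Theorem 1 recovers all but a vanishing fraction of the counts, and the other theorems recover all of them. For constant $p$, Theorem 3 gives the optimal success probability throughout the critical window of Theorem 2.

### 1.1 Related work

Fisher [2] and Haldane [3] studied the estimation of one pair $(n,p)$ from replicates. Olkin, Petkau and Zidek [4] and Carroll and Lombard [5] proposed stabilized estimators, and DasGupta and Rubin [6] showed that unbiased ones do not exist. Hall [7] obtained limit laws for large $n$ and small $p$. Schmidt-Hieber et al. [8] proved posterior contraction and a Bernstein–von Mises type theorem in the Poisson regime. The scale $(n/p)^2$ for one count is visible in [7, 8], and we include $K=1$ in Theorem 3 only for comparison. Several sites with shared detection parameters form the N-mixture design of Royle [9], where the counts are integrated against a mixing law.

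Integrality has been exploited in other statistical problems. Hammersley [10] studied integer parameters, and Teunissen [11] proved that integer least squares maximizes the success probability in Gaussian linear models. Kendall's quantogram [12] searches for an unknown unit with a periodic statistic, and our scan adapts that idea. Its abrupt failure is a version of the threshold effect in signal estimation; see Merhav [13]. Gazith, Pearlman and Zackay [14] use lattice volume heuristics to recover pulsar periods.

Our proofs borrow the Krawtchouk expansion of Roos [15] and Dirichlet's pigeonhole argument. They also use the equidistribution of horospheres, which Marklof [16] applied to Frobenius numbers. To our knowledge, the thresholds and the limit law below for unequal counts are new.

Section 2 describes the models and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

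## 2 Problem setting

Let $G=(V,E)$ have $M$ nodes and Laplacian $L$. At node $i$ we observe a covariate $x_i$ and a count $y_i$. Given the covariates, the counts are independent and
$$y_i\sim\operatorname{Binomial}(n_i,p_i).$$
The vector $p$ is deterministic and unknown. Write $q_i=1-p_i$ and $v_i=\log p_i$.

The scales of the problem are an integer $n$, a probability $\bar p$ and a roughness $\rho$. For a constant $B$, let $\mathcal P$ be the set of vectors $p$ with
$$\bar p/B\le p_i\le\bar p,\qquad \sum_{\{i,j\}\in E}(v_i-v_j)^4\le\rho^2M. \tag{1}$$
On a bounded-degree graph, (1) implies $v^TLv=O(\rho M)$. It is a fourth-moment version of the smoothness assumption in [1]. We put
$$\mu=n\bar p,\qquad \sigma^2=n/\bar p+n^2\rho .$$

Let $[t]$ be the integer nearest to $t$, and let $\psi(t)=[t]-t$. The true counts are
$$n_i=[A\zeta_i],\qquad \zeta_i=e^{x_i^T\beta}, \tag{2}$$
with $A$ and $\beta$ unknown. This is the count model in the simulations of [1], with an intercept added.

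We consider continuous and categorical covariates. In the categorical case, node $i$ has a type $z_i\in\{1,\dots,K\}$, and $n_i=N_{z_i}$ for an unknown integer vector $N$. This is (2) with $x_i=(\mathbf 1\{z_i=k\})_{k=2}^K$, $A=N_1$ and $\beta_k=\log(N_k/N_1)$. No rounding occurs in this case.

Estimators may use $G,n,\bar p,\rho$ and $B$. These fix the level of the counts only up to a constant factor.

## 3 Proposed debiasing algorithm: GRID

Graph-based integer debiasing (GRID) first locates $(A,\beta)$ by comparing neighbors. It then uses integrality to select the level.

**Pilot estimates.** Take two sets $E_1,E_2$ of $m$ edges each, and attach an extra node $l$ to each edge $(i,j)\in E_2$. All $5m$ nodes are distinct and are chosen without looking at the data. Let $\hat\beta$ minimize the convex function
$$F(\beta')=\sum_{(i,j)\in E_1}\Big(y_ie^{-(x_i-x_j)^T\beta'/2}+y_je^{(x_i-x_j)^T\beta'/2}\Big)$$
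over $\|\beta'\|\le2B$. Put
$$\hat\zeta_i=e^{x_i^T\hat\beta},\qquad \xi_i=1/\hat\zeta_i,\qquad w_i=\xi_iy_i,\qquad \Delta_{ij}=(w_i-w_j)^2-\xi_iw_i-\xi_jw_j .$$
The level is estimated by $\hat A=W_1/W_2$, where
$$W_1=\frac12\sum_{E_2}(\xi_l-\xi_j)^2w_i(w_i-\xi_i),\qquad W_2=\sum_{E_2}(\xi_l-\xi_i)\Delta_{ij}.$$
The centered weight $\xi_l-\xi_i$ cancels the dispersion caused by $p_i\ne p_j$.

**Algorithm 1 (continuous covariates).** Let $\ell=\lfloor\min\{\log n,1/(\mu\rho)\}^{1/10}\rfloor$.

1. Partition $G$ into connected blocks of between $\ell^2$ and $(B+1)\ell^2$ nodes. Reserve $\ell$ nodes in each block.
2. Compute $(\hat A,\hat\beta)$ from other nodes, with $m=\lfloor M/\ell\rfloor$. Let $V_0$ be the set of nodes neither reserved nor used here.
3. Put $\hat y_i=y_i/(\hat A\hat\zeta_i)$. Let $\hat p_i$ be the mean of $\hat y_j$ over the reserved nodes in the block of $i$, and let $\omega_i=1/(1-\min\{\hat p_i,\bar p\})$.
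4. Over the grid $\{\hat A+k/\ell:k\in\mathbb Z,\ |k|\le\sigma\}$, find a maximizer $\hat t$ of
$$S(t)=\sum_{i\in V_0}\omega_i(\hat y_i-\hat p_i)\,\psi(t\hat\zeta_i).$$
5. Return $\hat n_i=[\hat t\hat\zeta_i]$ for every node.

**Algorithm 2 (categorical covariates).** Let $\omega=\min\{\log n,(M/\sigma^{2+2/K})^{1/4}\}$, $\delta=\omega\sigma/\sqrt M$ and $Q=\omega+\sigma\delta$.

1. Compute $(\hat A,\hat\beta)$ with $m=\lfloor M/(5B)\rfloor$.
2. Return any $\hat N\in\{n,\dots,2n-1\}^K$ with $|\hat N_1-\hat A|\le Q$ and $|\hat N_k/\hat N_1-e^{\hat\beta_k}|\le\delta/n$ for all $k\ge2$.

Each algorithm consists of a convex minimization in fixed dimension and a one-dimensional search.

**Constant probability.** When all $p_i$ equal one number $p=1-q$, the categorical estimator can be made efficient. Let $\bar y_k$ and $\hat s_k^2$ be the sample mean and variance in category $k$. Put
$$\hat p=1-\frac1K\sum_k\frac{\hat s_k^2}{\bar y_k},\qquad \tilde N=\frac{\bar y}{\hat p},\qquad \Sigma(N,p)=\frac{Kq}{pM}\operatorname{diag}(N)+\frac{2q^2}{p^2M}NN^T,$$
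and return
$$\hat N=\arg\min_{N'\in\mathbb Z^K}(N'-\tilde N)^T\Sigma(\tilde N,\hat p)^{-1}(N'-\tilde N). \tag{3}$$
Any estimator above takes an arbitrary value when it is undefined.

## 4 Theoretical Analysis

### 4.1 Property of Binomial Distribution

All limits are as $n\to\infty$. The covariate dimension, $K$ and $B\ge\max\{8,K\}$ are fixed, and constants $c,C$ may depend on them. The graph and the other parameters may vary with $n$.

**Assumption 1.** $G$ is connected with degrees at most $B$. Also $1/n\le\bar p\le1-1/B$, $0\le\rho\le B^2$ and $p\in\mathcal P$.

**Assumption 2 (continuous).** The $x_i$ are i.i.d. with a density $f$ supported in $\{\|x\|\le B\}$, and $\int|f(x+h)-f(x)|\,dx\le B\|h\|$ for all $h$. Also $n\le A\le2n$ and $1/B\le\|\beta\|\le B$.

**Assumption 3 (categorical).** The $z_i$ are i.i.d. uniform on $\{1,\dots,K\}$, and $N\in\mathcal N_K=\{n,\dots,2n-1\}^K$.

**Remark 1.** Assumption 1 gives $\sqrt n\le\sigma\le Cn$. At $\rho=B^2$ the roughness constraint is vacuous. For suitable $B$, Assumption 2 covers uniform and truncated Gaussian covariates, and $f$ need not be known. The null-space condition of [1] fails in both models.

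The first lemma compares binomial laws with different numbers of trials. It is a form of Roos's expansion [15]. We write $d_H(P,P')^2=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Under $\operatorname{Bin}(r,p)$, with $q=1-p$, the polynomials
$$\varphi_1(y)=\frac{y-rp}{\sqrt{rpq}},\qquad \varphi_2(y)=\frac{(y-rp)^2-(q-p)y-rp^2}{pq\sqrt{2r(r-1)}}$$
are centered and orthonormal. Their fourth moments are bounded when $rpq\ge c$.

**Lemma 1.** *Let $r\ge r'\ge2$ be integers and $p,p'\in(0,1)$. Put*
$$a=\frac{r'p'-rp}{\sqrt{rpq}},\qquad b=\frac{(r-r')p^2+r'(p'-p)^2}{rpq}.$$
*If $|a|+\sqrt b\le1/4$, then in $L^2(\operatorname{Bin}(r,p))$,*
$$\frac{d\operatorname{Bin}(r',p')}{d\operatorname{Bin}(r,p)}=1+a\varphi_1+\frac{a^2-b}{\sqrt{2(1-1/r)}}\varphi_2+O\big((a^2+b)^{3/2}\big).$$
*In all cases the two laws satisfy $d_H\le C(|a|+b)$, and*
$$b=\frac{(r-r')p}{rq}\Big(1+O\Big(\frac{r-r'}{r'}\Big)\Big)+O\Big(\frac{a^2}{r'}\Big).$$

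The second lemma makes the same comparison when the discovery probability fluctuates. Let $X$ have density $f_0(u)\propto(1-u^2)_+^4$, and let $\mathcal B_\eta(r,p)$ be the mixture law $\operatorname{Bin}(r,pe^{\eta X})$.

**Lemma 2.** *For integers $r,r'\in[n,2n)$, $0<p,p'\le1/3$ and $4/n\le\eta\le1/4$,*
$$d_H\big(\mathcal B_\eta(r,p),\mathcal B_\eta(r',p')\big)\le C\Big(\frac{|\log(rp)-\log(r'p')|}{\eta}+\frac{|r-r'|}{n^2\eta^2}\Big).$$

The third lemma says that rounding errors at distant levels are nearly uncorrelated. Here $\{\cdot\}$ denotes the fractional part.

**Lemma 3.** *Let $x$ be as in Assumption 2, and let $\zeta=e^{x^T\beta'}$ with $1/(2B)\le\|\beta'\|\le2B$. If $g$ is Lipschitz and $\phi$ is bounded and 1-periodic, then*
$$\Big|\mathbb E[g(x)\phi(t\zeta)]-\mathbb E[g(x)]\int_0^1\phi\Big|\le\frac{C_g\|\phi\|_\infty}{|t|}, \tag{4}$$
*where $C_g$ depends on $g$ only through its bound and Lipschitz constant on $\{\|x\|\le B\}$. Uniformly for $A\in[n,2n]$ and $h=o(n)$,*
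$$\frac{12\,\mathbb E[\zeta^{-1}\psi(A\zeta)\psi((A+h)\zeta)]}{\mathbb E\zeta^{-1}}=\gamma(h)+o(1),\qquad \gamma(h)=\frac{\mathbb E[\zeta^{-1}(1-6\{h\zeta\}(1-\{h\zeta\}))]}{\mathbb E\zeta^{-1}}. \tag{5}$$
*Moreover, $\gamma(h)\ge1-C|h|$, $|\gamma(h)|\le C/|h|$, and $\gamma(h)\le1-c(h_0,h_1)$ for $0<h_0\le|h|\le h_1$.*

### 4.2 Recovery Guarantee

We begin with the accuracy of the pilot estimates.

**Proposition 1.** *Let Assumption 1 hold. Put $\rho'=\rho\sqrt{M/m}$ and $s^2=n/\bar p+n^2\rho'$, and suppose $s^2/m\to0$.*

*(a) Under Assumption 2, if $\rho'\to0$, then*
$$n\|\hat\beta-\beta\|=o_P(1),\qquad |\hat A-A|=O_P\big(1+s^2/\sqrt m+n\sqrt{\rho'}\big).$$

*(b) Under Assumption 3, if $\rho'=O(1)$ and $\|\beta\|$ is bounded away from zero, then*
$$n\|\hat\beta-\beta\|=O_P(s/\sqrt m),\qquad |\hat A-A|=O_P(1+s^2/\sqrt m).$$

For continuous covariates, the threshold is governed by
$$I=\frac{\mathbb E\,e^{-x^T\beta}}{12A}\sum_{i\in V}\frac{p_i}{1-p_i}.$$

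**Theorem 1 (all or nothing).** *Let Assumptions 1 and 2 hold, with $\mu\rho\to0$. Fix $\varepsilon\in(0,1)$.*

*(a) If $I\ge(1+\varepsilon)\log(n/\bar p)$, then Algorithm 1 satisfies*
$$\frac1M\sum_i\mathbb P(\hat n_i=n_i)\to1 .$$

*(b) Suppose $I\le(1-\varepsilon)\log(n/\bar p)$, $A\le3n/2$ and $\min_ip_i\ge2\bar p/B$. For every estimator there is $\lambda=1+o(1)$, $\lambda\ge1$, such that under the parameters $(\lambda A,\beta,p/\lambda)$,*
$$\frac1M\sum_i\mathbb P\big(|\hat n_i-n_i|\le(n/\bar p)^{\varepsilon/4}\big)\to0 .$$

The two extra conditions in (b) only keep the rescaled parameters inside the model. The rescaling changes $I$ by a factor $1+o(1)$. For constant $p$, the transition occurs at
$$M\sim12\,n_{\rm h}\,\frac{1-p}{p}\log\frac np ,$$
where $n_{\rm h}$ is the harmonic mean of the counts.

For categorical covariates, we measure success by
$$\mathsf S(\hat N)=\frac1{|\mathcal N_K|}\sum_{N\in\mathcal N_K}\ \inf_{p\in\mathcal P}\mathbb P_{N,p}(\hat N=N). \tag{6}$$
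Thus $\mathsf S\to1$ means that all but a vanishing fraction of count vectors are recovered, uniformly in $p$. Some exceptions are unavoidable, since $N_1=\dots=N_K$ contains the classical problem.

**Theorem 2 (categories).** *Let Assumptions 1 and 3 hold, with $K\ge2$.*

*(a) If $M/\sigma^{2+2/K}\to\infty$, then Algorithm 2 has $\mathsf S\to1$.*

*(b) If $M/\sigma^{2+2/K}\to0$, then every estimator has $\mathsf S\to0$.*

Roughness up to order $1/\mu$ therefore does not change the order of the threshold. With no smoothness at all, the threshold is $n^{2+2/K}$.

To describe the critical window, let $\Lambda$ be a lattice of covolume one in $\mathbb R^K$ drawn from the $\mathrm{SL}_K(\mathbb R)$-invariant (Haar) probability measure. For $K=1$ this means $\Lambda=\mathbb Z$. With an independent $Z\sim N(0,I_K)$, put
$$\Psi_K(\tau)=\mathbb P\big(0\text{ is the point of }\sqrt\tau\,\Lambda\text{ nearest to }Z\big).$$
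Also put
$$\sigma_k^2=\frac{N_k(1-p)}p,\qquad M_*(N,p)=K\Big(\frac2K\sum_k\sigma_k^2\cdot\prod_k\sigma_k^2\Big)^{1/K}.$$

**Theorem 3 (critical window).** *Let Assumptions 1 and 3 hold, with $K\ge1$, $\rho=0$ and $M\asymp(n/\bar p)^{1+1/K}$. Draw $N$ uniformly from $\mathcal N_K$, and independently draw the common probability $p$ uniformly from $[\bar p/2,\bar p]$. Then*
$$\sup_{\hat N}\mathbb P(\hat N=N)=\mathbb E\,\Psi_K\big(M/M_*(N,p)\big)+o(1).$$
*The estimator (3), which uses no prior, attains this value up to $o(1)$.*

The last theorem measures what smoothness achieves without covariates. Fix a graph and a known subspace $\mathcal U\subseteq\mathbb R^V$ containing the constants, such as a span of low-frequency eigenvectors of $L$. Let $\mathcal U_S$ consist of the vectors in $\mathcal U$ supported on $S$, and put
$$\theta=\max_{\emptyset\ne S\subseteq V}\frac{\dim\mathcal U_S}{|S|}.$$

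**Theorem 4 (no covariates).** *Let $1/n\le\bar p\le1-1/B$ and $N\in\mathcal N_M$. Suppose that each node $i$ independently gives $T$ independent $\operatorname{Bin}(N_i,p_i)$ observations. Define $\mathsf S$ as in (6) with $K=M$, taking the infimum over all $p\in[\bar p/B,\bar p]^V$ with $\log p\in\mathcal U$.*

*(a) If $T/(n/\bar p)^{1+\theta}\to\infty$, then some estimator has $\mathsf S\to1$.*

*(b) If $T/(n/\bar p)^{1+\theta}\to0$, then every estimator has $\mathsf S\to0$.*

Unrestricted probabilities give the classical value $\theta=1$, and a constant probability gives $\theta=1/M$. The lowest $k$ eigenvectors of a cycle, with $k$ odd, give $\theta=k/M$, because trigonometric interpolation shows that $\dim\mathcal U_S=(k-M+|S|)_+$.

## 5 Conclusion

In the models studied here, variation among the true counts makes the binomial $n$ problem easier. When $np$ has constant order, one count needs order $n^4$ replicates. Typical counts in $K$ categories need order $n^{2+2/K}$ nodes, and rounded log-linear counts need order $n^2\log n$ nodes. Each node is observed once, and no validation data are used.

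The results are asymptotic, and the required samples are still large when the counts are large. Theorems 1–3 assume that the covariates determine the counts, so they omit the noise term in the log-linear model of [1]. Exact recovery needs a restriction of this kind: by Lemma 1, one observation cannot distinguish $n_i$ from $n_i+1$ even when $p_i$ is known. We leave open how much integrality helps to estimate the level under such noise, and what happens when the covariates are spatially dependent.

## References

[1] H. Jiang and Y. Xie. A graph-prediction-based approach for debiasing underreported data. arXiv:2307.07898, 2023.

[2] R. A. Fisher. The negative binomial distribution. *Ann. Eugenics* 11, 1941.

[3] J. B. S. Haldane. The fitting of binomial distributions. *Ann. Eugenics* 11, 1941.

[4] I. Olkin, A. J. Petkau and J. V. Zidek. A comparison of $n$ estimators for the binomial distribution. *J. Amer. Statist. Assoc.* 76, 1981.

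[5] R. J. Carroll and F. Lombard. A note on $N$ estimators for the binomial distribution. *J. Amer. Statist. Assoc.* 80, 1985.

[6] A. DasGupta and H. Rubin. Estimation of binomial parameters when both $n$, $p$ are unknown. *J. Statist. Plann. Inference* 130, 2005.

[7] P. Hall. On the erratic behavior of estimators of $N$ in the binomial $N,p$ distribution. *J. Amer. Statist. Assoc.* 89, 1994.

[8] J. Schmidt-Hieber, L. F. Schneider, T. Staudt, A. Krajina, T. Aspelmeier and A. Munk. Posterior analysis of $n$ in the binomial $(n,p)$ problem with both parameters unknown, with applications to quantitative nanoscopy. *Ann. Statist.* 49, 2021. arXiv:1809.02443.

[9] J. A. Royle. N-mixture models for estimating population size from spatially replicated counts. *Biometrics* 60, 2004.

[10] J. M. Hammersley. On estimating restricted parameters. *J. Roy. Statist. Soc. B* 12, 1950.

[11] P. J. G. Teunissen. An optimality property of the integer least-squares estimator. *J. Geodesy* 73, 1999.

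[12] D. G. Kendall. Hunting quanta. *Phil. Trans. Roy. Soc. A* 276, 1974.

[13] N. Merhav. Threshold effects in parameter estimation as phase transitions in statistical mechanics. arXiv:1005.3620, 2010.

[14] D. Gazith, A. B. Pearlman and B. Zackay. Recovering pulsar periodicity from time of arrival data by finding the shortest vector in a lattice. arXiv:2402.07228, 2024.

[15] B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.* 45, 2001.

[16] J. Marklof. The asymptotic distribution of Frobenius numbers. *Invent. Math.* 181, 2010. arXiv:0902.3557.

[17] C. C. Moore. Ergodicity of flows on homogeneous spaces. *Amer. J. Math.* 88, 1966.

[18] J. Marklof and A. Strömbergsson. Equidistribution of Kronecker sequences along closed horocycles. *Geom. Funct. Anal.* 13, 2003.

[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

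## Appendix

We argue along arbitrary sequences of admissible parameters, so the bounds are uniform. We use that $d_H$ bounds total variation and that $d_H^2$ is subadditive over products.

### A.1 Proof of Lemma 1

Define the Krawtchouk polynomials by $\sum_jP_j(y)t^j=(1+qt)^y(1-pt)^{r-y}$. They form an orthogonal basis under $\operatorname{Bin}(r,p)$, with $\mathbb EP_j^2=\binom rj(pq)^j$. Normalizing $P_1,P_2$ gives $\varphi_1,\varphi_2$.

Under $\operatorname{Bin}(r',p')$, the generating function has mean
$$\sum_jc_jt^j=(1-pt)^{r-r'}(1+(p'-p)t)^{r'}.$$
The orthonormal coefficients of the likelihood ratio are $\kappa_j=c_j/\sqrt{\binom rj(pq)^j}$. Since $c_1=a\sqrt{rpq}$ and $c_2=(a^2-b)rpq/2$, the first two are as claimed.

For real $x$ and complex $t$ we have $|1+xt|\le\exp(x\operatorname{Re}t+x^2|t|^2/2)$. The product above is therefore at most $\exp(|a|R+bR^2/2)$ in modulus on the circle $|t|=R/\sqrt{rpq}$. Take $R=\sqrt j/(|a|+\sqrt b)$, the case $a=b=0$ being trivial. Cauchy's estimate and $\binom rj\ge(r/j)^j$ give
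$$|\kappa_j|\le j^{j/2}R^{-j}e^{|a|R+bR^2/2}\le\big(e(|a|+\sqrt b)\big)^j .$$
Summing the squares over $j\ge3$ bounds the remainder.

The Hellinger bound follows from $d_H^2\le\chi^2$, and it is trivial if $|a|+\sqrt b>1/4$. The formula for $b$ follows from $r'(p'-p)=a\sqrt{rpq}+(r-r')p$. ∎

### A.2 Proof of Lemma 2

We first show that
$$d_H\big(\mathcal B_\eta(r,p),\mathcal B_\eta(r-1,pe^{1/r})\big)\le C\epsilon^2,\qquad\epsilon=1/(r\eta). \tag{7}$$
Let $b_r(y;v)$ be the mass function of $\operatorname{Bin}(r,e^v)$. Generating functions show that $b_{r-1}=b_r-r^{-1}\partial_vb_r$. Integrating by parts, the two laws in (7) are the integrals of the same kernel $b_r(y;\log p+1/r+\eta u)$ against $f_0(u+\epsilon)$ and $f_0(u)+\epsilon f_0'(u)$, respectively.

Let $D(u)$ be the difference of these two functions. On $|u|\le1-2\epsilon$, Taylor's formula gives $|D(u)|\le C\epsilon^2(1-|u|)^2$, while $f_0(u+\epsilon)\ge c(1-|u|)^4$. The integral of $D(u)^2/f_0(u+\epsilon)$ over this region is thus $O(\epsilon^4)$. Outside it, $\int|D|=O(\epsilon^5)$.

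If $P>0$, $P'\ge0$ and $P'-P=d_1+d_2$, then
$$(\sqrt P-\sqrt{P'})^2\le\min\{(P'-P)^2/P,\ |P'-P|\}\le4d_1^2/P+2|d_2|.$$
Apply this at each $y$, with $d_1,d_2$ the contributions of the two regions. Cauchy–Schwarz and summation over $y$ give (7).

Now suppose $r\ge r'$, and apply (7) $r-r'$ times. All probabilities involved stay below $\frac23e^{1/4}<1$. The log-probability increases in total by
$$\sum_{j=r'+1}^r1/j=\log(r/r')+O((r-r')/n^2).$$
A remaining shift of size $d$ in the log-probability costs at most $C|d|/\eta$, because $f_0$ has finite Fisher information. The triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 3

The function $gf$ changes by at most $C_g\|h\|$ in $L^1$ under a shift by $h$. The same holds for its marginal in the direction of $\beta'$, which therefore has bounded variation. After a smooth change of variable,
$$\mathbb E[g(x)\phi(t\zeta)]=\int H(u)\phi(tu)\,du,$$
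where $H$ has compact support and variation at most $C_g$. Integrating by parts against a bounded primitive of $\phi-\int_0^1\phi$ gives (4). Taking $g=1$ also shows that $\zeta$ has a bounded density.

Let $\psi_J$ be the Fourier sum of $\psi$ of degree $J$. Apply (4) to $(\psi-\psi_J)^2$. It shows that, for fixed $J$, replacing $\psi$ by $\psi_J$ in (5) costs $O(J^{-1/2})+o(1)$.

Expand the product of the two Fourier sums. A term with indices $j+j'\ne0$ has frequency $|jA+j'(A+h)|\ge n/2$ for large $n$, so it tends to zero by (4). The remaining terms are partial sums of the uniformly convergent series
$$\sum_{j\ne0}\frac{e^{2\pi\mathrm ijh\zeta}}{4\pi^2j^2}=\frac{1-6\{h\zeta\}(1-\{h\zeta\})}{12}.$$
Letting $J\to\infty$ proves (5).

The three bounds on $\gamma$ follow, in order, from $\{u\}(1-\{u\})\le|u|$, from (4), and from the bounded density of $\zeta$. ∎

### A.4 Proof of Proposition 1

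Over $E_1$ or $E_2$, the mean of $(v_i-v_j)^4$ is at most $\rho'^2$. We also use $|p_i-p_j|\le\bar p|v_i-v_j|$ and $\mu+\mu^2\rho'=\bar p^2s^2$. Put $\kappa=1$ in case (a) and $\kappa=0$ in case (b).

*The slope.* An edge contributes
$$-\tfrac12(x_i-x_j)\sqrt{\zeta_i\zeta_j}\,(y_i/\zeta_i-y_j/\zeta_j)$$
to $\nabla F(\beta)$, where
$$y_i/\zeta_i=Ap_i+p_i\psi(A\zeta_i)/\zeta_i+(y_i-n_ip_i)/\zeta_i .$$
The part containing $A(p_i-p_j)$ has mean zero, since $x_i$ and $x_j$ are exchangeable. The rounding part has mean $O(\kappa\bar p/n)$, by (4) in case (a) and because it vanishes in case (b). The contribution has second moment $O(\mu+\mu^2(v_i-v_j)^2)$. Hence
$$\nabla F(\beta)=O_P(\sqrt m\,\bar ps+\kappa m\bar p/n).$$

Throughout the ball $\|\beta'\|\le2B$, the Hessian dominates $c\sum_{E_1}y_i(x_i-x_j)(x_i-x_j)^T$. The covariance of $x$ is bounded below; in case (a) this holds because its one-dimensional marginals have bounded densities. So the mean of this matrix has smallest eigenvalue at least $cm\mu$, while its entries have standard deviation $O(\mu\sqrt m)$. Strong convexity gives
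$$n\|\hat\beta-\beta\|=O_P(s/\sqrt m+\kappa/n).$$

*The level.* Condition on the data from $E_1$, and suppose $n\|\hat\beta-\beta\|\le1$. Put $e_0=\kappa+n\|\hat\beta-\beta\|$. Then $n_i\xi_i=A+O(e_0)$ and $\operatorname{Var}(\xi)\ge c$. With $\pi_i=n_ip_i\xi_i$, we have
$$\mathbb E[w_i(w_i-\xi_i)\mid x]=\pi_i^2(1-1/n_i).$$
It follows that
$$\begin{aligned}\mathbb E[\Delta_{ij}\mid x]&=(\pi_i-\pi_j)^2-\pi_i^2/n_i-\pi_j^2/n_j\\&=A^2(p_i-p_j)^2-A(p_i^2\xi_i+p_j^2\xi_j)+O\big(\bar p^2(1+ne_0|v_i-v_j|)\big).\end{aligned}$$
Put $Y=\operatorname{Var}(\xi)\sum_{(i,j)\in E_2}p_i^2\asymp m\bar p^2$. Independence of $\xi_i,\xi_j,\xi_l$ gives
$$\mathbb EW_1=A^2Y(1+O(1/n)),\qquad \mathbb EW_2=AY\big(1+O(1/n+e_0\sqrt{\rho'})\big).$$

Since $\mu\ge1$, binomial moment bounds give $\mathbb Ew_i^4=O(\mu^4)$ and $\mathbb E\Delta_{ij}^2=O(\mu^2+\mu^4(v_i-v_j)^4)$. Thus $\operatorname{Var}W_1=O(m\mu^4)$ and $\operatorname{Var}W_2=O(m\bar p^4s^4)$. As $s^2\ge n$, both $W_1/(A^2Y)$ and $W_2/(AY)$ equal
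$$1+O_P\Big(\frac{1+ne_0\sqrt{\rho'}+s^2/\sqrt m}{n}\Big).$$
This error tends to zero under either set of hypotheses, so we may take the ratio. In case (a), $e_0\le2$. In case (b), $ne_0\sqrt{\rho'}\le se_0=O_P(s^2/\sqrt m)$. ∎

### A.5 Proof of Theorem 1

Here $\sigma^2\sim n/\bar p$ and $I\asymp M/\sigma^2$.

**Part (a).**

*Step 1: the construction exists.* In a rooted spanning tree, repeatedly remove a minimal descendant subtree with at least $\ell^2$ nodes. Each has at most $B\ell^2$ nodes. Merging the remainder into the last subtree removed gives the blocks.

A maximal matching of $G$ has at least $(M-1)/(2B)$ edges, and at most $M/\ell$ nodes are reserved. Since $\ell\to\infty$, the pilot nodes can be chosen, and $|V_0|=(1-o(1))M$.

*Step 2: preliminary estimates.* We have $\mu\rho\le\ell^{-10}$ and $\sigma^2/M=O(\ell^{-10})$. Proposition 1(a) gives $n\|\hat\beta-\beta\|=o_P(1)$ and $|\hat A-A|=o_P(\sigma/\ell)$. We condition on pilot data with
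$$n\|\hat\beta-\beta\|=o(1),\qquad|\hat A-A|\le\sigma/(2\ell).$$
Then every grid point is $A+o(n)$, and one lies within $1/\ell$ of $A$. Write
$$\hat y_i=\frac{p_iA}{\hat A}+\frac{p_i(n_i-A\hat\zeta_i)}{\hat A\hat\zeta_i}+\frac{y_i-n_ip_i}{\hat A\hat\zeta_i}. \tag{8}$$
The first term is $p_i+O(1/(\ell\sigma))$, and the second is $O(\sigma^{-2})$. Outside the pilot nodes, the third is centered with variance $O(\sigma^{-2})$.

In a connected block, the squared oscillation of $v$ is at most the block size times the sum of $(v_i-v_j)^2$ over its edges. Therefore
$$\mathbb E\sum_i(\hat p_i-p_i)^2\le C\Big(\frac M{\ell\sigma^2}+\ell^4\bar p^2\rho M\Big)=o(I).$$
We condition further on reserved data for which this sum is $o(I)$. With $d_i=p_iA/\hat A-\hat p_i$, we then have
$$\sum_id_i^2=o(I),\qquad\sum_i|\omega_i-1/q_i|=o(M). \tag{9}$$
The events conditioned on have probability tending to one, and the nodes of $V_0$ remain independent.

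*Step 3: the signal.* Split $S=S_1+S_2+S_3$ according to (8), with $-\hat p_i$ included in the first term. Then $S_1(t)=\sum\omega_id_i\psi(t\hat\zeta_i)$. By (4) and (9), its mean is $O(\sum|d_i|/n)=o(I\sigma/n)=o(I)$.

The variable $n_i-A\hat\zeta_i$ is bounded. It equals $\psi(A\hat\zeta_i)$ unless $A\zeta_i$ is within $o(1)$ of a half-integer, which has probability $o(1)$ by (4). Hence (5) with $\beta'=\hat\beta$, together with (9), gives $\mathbb ES_2(t)=I(\gamma(t-A)+o(1))$.

The squared ranges of the summands of $S_1+S_2$ add up to $O(\sum d_i^2+M/\sigma^4)=o(I)$. The grid has at most $2\sigma+1$ points, and $\log\sigma=O(I)$. Hoeffding's inequality therefore gives
$$\max_t|S_1(t)+S_2(t)-I\gamma(t-A)|=o_P(I). \tag{10}$$

*Step 4: the noise.* We have $S_3(t)=\sum c_i(y_i-n_ip_i)$, where $c_i=\omega_i\psi(t\hat\zeta_i)/(\hat A\hat\zeta_i)=O(1/n)$. For $|u|\le1$,
$$\log\mathbb E\big[e^{uc_i(y_i-n_ip_i)}\mid x_i\big]=\tfrac12u^2c_i^2n_ip_iq_i(1+O(1/n))=O(\sigma^{-2}).$$
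By (4), (9) and $\int_0^1\psi^2=1/12$, we have $\sum\mathbb E[c_i^2n_ip_iq_i]=(1+o(1))I$. Averaging over the $x_i$ and applying Chernoff's bound gives, for fixed $u\in(0,1]$,
$$\mathbb P(|S_3(t)|\ge uI)\le2\exp\big(-(1-o(1))u^2I/2\big). \tag{11}$$
Choose $u_0<1$ with $u_0^2(1+\varepsilon)>1$. Since $I\ge(2+2\varepsilon-o(1))\log\sigma$, a union bound gives $\max_t|S_3(t)|\le u_0I$ with probability tending to one. On the $O(\ell)$ grid points within any fixed distance of $A$, (11) gives $\max|S_3|=o_P(I)$.

*Step 5: the maximizer.* Fix $h_0>0$. Choose $h_1>h_0$ so that $|\gamma(h)|\le(1-u_0)/2$ for $|h|>h_1$. By (10), Step 4 and Lemma 3:

- at the grid point nearest to $A$, $S/I\ge1-o_P(1)$;
- for $h_0\le|t-A|\le h_1$, $S(t)/I\le1-c(h_0,h_1)+o_P(1)$;
- for $|t-A|>h_1$, $S(t)/I\le(1+u_0)/2+o_P(1)$.

Thus $\hat t-A=o_P(1)$, and so $\max_i|\hat t\hat\zeta_i-A\zeta_i|=o_P(1)$. This also holds unconditionally. By (4), $A\zeta_i$ is within $h$ of a half-integer with probability at most $2h+o(1)$. Letting $h\to0$ shows that $\mathbb P(\hat n_i\ne n_i)\to0$ uniformly in $i$.

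**Part (b).** Put $J=\lfloor\sigma^{1-2\varepsilon/3}/\log\sigma\rfloor$ and $A_j=A+j\sigma^{2\varepsilon/3}$ for $1\le j\le J$. Then $A_J/A\to1$. Let $P_j$ be the law of the data under $(A_j,\beta,pA/A_j)$.

Let $P_0$ have the same covariate law, with
$$y_i\mid x_i\sim\operatorname{Bin}(r_i,\,Ap_i\zeta_i/r_i),\qquad r_i=[A_J\zeta_i].$$
Apply Lemma 1 at node $i$, given $x_i$. The means under $P_j$ and $P_0$ differ by $p_i(A/A_j)\psi(A_j\zeta_i)$. Uniformly in $i$, $j$ and $x_i$, we get
$$a_i^2=(1+o(1))\frac{p_i\,\psi(A_j\zeta_i)^2}{q_iA\zeta_i},\qquad b_i=o(1/\sigma).$$
The likelihood ratio of the node is thus $1+R_i$, with $\mathbb E_0R_i=0$ and $\|R_i-a_i\varphi_1\|_2=o(1/\sigma)$. By (4), $\sum_i\mathbb Ea_i^2=(1+o(1))I$.

Let $\alpha=\varepsilon/3$. The function $(1+w)^{1+\alpha}-1-(1+\alpha)w$ is at most $w^2$ for $w\ge-1$, and it is asymptotic to $\alpha(1+\alpha)w^2/2$ at zero. For fixed $h>0$, the fourth-moment bound on $\varphi_1$ gives
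$$\mathbb E_0[R_i^2\mathbf 1\{|R_i|>h\}]\le o(\sigma^{-2})+C\sigma^{-2}P_0(|R_i|>h)^{1/2}=o(\sigma^{-2}).$$
Multiplying over the nodes, we obtain
$$\log\mathbb E_0(dP_j/dP_0)^{1+\alpha}\le(1+o(1))\,\alpha(1+\alpha)I/2 .$$

Fix a node $i$. For large $n$, the events $\Omega_j=\{|\hat n_i-[A_j\zeta_i]|\le\sigma^{\varepsilon/2}\}$ are disjoint. Hölder's and Jensen's inequalities give
$$\frac1J\sum_jP_j(\Omega_j)\le e^{(1+o(1))\alpha I/2}J^{-\alpha/(1+\alpha)}.$$
The right side tends to zero, because $I/2\le(1-\varepsilon)\log\sigma$ and $(1+\alpha)(1-\varepsilon)<1-2\varepsilon/3$. Average over $i$, choose the $j$ with the smallest average, and put $\lambda=A_j/A$. Since $\sigma^{\varepsilon/2}\ge(n/\bar p)^{\varepsilon/4}$, the claim follows. ∎

### A.6 Proof of Theorem 2

Put $\tau=M/\sigma^{2+2/K}$.

**Part (a).** The matching bound in A.5 supplies the pilot nodes. The vectors $N$ with $\|\beta\|<c_0$ form a fraction $O(c_0)+o(1)$ of $\mathcal N_K$. We discard them and let $c_0\to0$ at the end. For the other vectors, Proposition 1(b) shows that $N$ passes the test in Algorithm 2 with probability tending to one, uniformly in $p$.

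Suppose that $N'\ne N$ passes as well, and put $h=N_1'-N_1$. Then $|h|\le2Q$ and
$$|N_k'-N_k-hN_k/N_1|\le4\delta\qquad(k\ge2).$$
Since $\delta\le\tau^{-1/4}\sigma^{-1/K}\to0$, we have $h\ne0$. So every $hN_k/N_1$ is within $4\delta$ of an integer, for some $0<|h|\le2Q$. This condition involves only $N$.

Fix $N_1$ and $h$. As $N_k$ varies, $hN_k/N_1$ moves in steps of $|h|/N_1$ through an interval of length at most $|h|$. The fraction of values within $4\delta$ of an integer is at most
$$\frac{|h|+2}n\Big(\frac{8\delta N_1}{|h|}+1\Big)\le C(\delta+Q/n)\le C(\delta+\omega/n).$$
The coordinates $N_2,\dots,N_K$ vary independently. Summing over $h$, the fraction of vectors satisfying the condition is at most
$$CQ(\delta+\omega/n)^{K-1}\le C(\sigma\delta^K+\omega\delta+\omega^2/n)\to0 .$$

**Part (b).** If $\mu\rho\le1$, put $\eta=0$. Otherwise put $\eta=c\sqrt\rho$, so that $n\eta\asymp\sigma$. Given $N$, take
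$$p_i=\frac{\mu}{3N_1}e^{\eta X_i},$$
with the $X_i$ i.i.d. of density $f_0$. For small $c$, every such vector lies in $\mathcal P$. Let $P_N$ be the resulting mixture law of the data. It suffices to bound the average of $P_N(\hat N=N)$.

Under $P_N$ the pairs $(z_i,y_i)$ are i.i.d. Use Lemma 1 when $\eta=0$ and Lemma 2 otherwise. In either case,
$$d_H(P_N,P_{N'})\le C\sqrt M\Big(\frac n\sigma\max_k\Big|\frac{N_k}{N_1}-\frac{N_k'}{N_1'}\Big|+\frac{\|N-N'\|_\infty}{\sigma^2}\Big).$$

Fix $\epsilon>0$. Partition $\mathcal N_K$ into cells by locating $N_1$ in intervals of length $\epsilon\sigma^2/\sqrt M$, and each $N_k/N_1$ in intervals of length $\epsilon\sigma/(n\sqrt M)$. Laws in the same cell $\mathcal C$ are within $C\epsilon$ in total variation. The events $\{\hat N=N\}$ are disjoint, so
$$\sum_{N\in\mathcal C}P_N(\hat N=N)\le1+C\epsilon|\mathcal C|. \tag{12}$$
The number of cells divided by $n^K$ is at most
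$$C\Big(\frac1n+\frac{\sqrt\tau}\epsilon\sigma^{1/K-1}\Big)\Big(\frac1n+\frac{\sqrt\tau}\epsilon\sigma^{1/K}\Big)^{K-1}.$$
This tends to zero, because $\tau\to0$ and $1/n=O(1/\sigma)$. Thus $\limsup\mathsf S\le C\epsilon$ for every $\epsilon>0$. ∎

### A.7 Proof of Theorem 3

Here $\sigma^2=n/\bar p\le n^2$. By passing to subsequences, we may assume that $\bar p$ and $M/\sigma^{2+2/K}$ converge.

*Step 1: the random lattice.* For $x\in\mathbb R^{K-1}$, let $U(x)$ be the linear map $(h_1,h')\mapsto(h_1,h'-h_1x)$. Put
$$\Phi_\sigma=\sigma^{1/K}\operatorname{diag}(\sigma^{-1},1,\dots,1),\qquad\Gamma=\Phi_\sigma U(N_2/N_1,\dots,N_K/N_1).$$
Then $\det\Gamma=1$ and $\Phi_\sigma U(x)=U(\sigma x)\Phi_\sigma$. We claim that
$$(N/n,\ \Gamma\mathbb Z^K)\Rightarrow(\nu,\Lambda), \tag{13}$$
where $\nu$ is uniform on $[1,2]^K$ and $\Lambda$ is an independent Haar lattice.

This is trivial for $K=1$. For $K\ge2$ we use two published results.

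- If $x$ has a fixed absolutely continuous law, then $\Phi_\sigma U(x)\mathbb Z^K$ converges in law to a Haar lattice as $\sigma\to\infty$. This is [16, Theorem 4], applied to the dual lattices.
- An element of $\mathrm{SL}_K(\mathbb R)$ that generates an unbounded subgroup acts ergodically for Haar measure on the space of lattices [17].

We pass from continuous to discrete $x$ by a standard averaging argument; compare [18]. Condition on a sequence of values of $N_1$, and on $N'=(N_2,\dots,N_K)$ lying in $n$ times a fixed box. To prove (13), it suffices to show that $\Gamma\mathbb Z^K$ then has a Haar limit. We may assume that $N_1/n$ converges and that $\sigma/N_1\to c_1\ge0$.

Let $w$ be uniform on $[0,1)^{K-1}$ and independent of $N$. The law of $(N'+w)/N_1$ converges in total variation to the uniform law on a box. By the first result, $U(\sigma w/N_1)\Gamma\mathbb Z^K$ has a Haar limit. Hence $\Gamma\mathbb Z^K$ is tight, and every limit law $\pi$ satisfies
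$$\int U(c_1w)_*\pi\,dw=\text{Haar}.$$
If $c_1=0$, we are done. Otherwise, note that adding one to $N_2$ changes the law of $N'$ by $o(1)$ in total variation. So $\pi$, and hence each $U(c_1w)_*\pi$, is invariant under $U(c_1e_1)$. Haar measure is ergodic for this map, so it is extreme among the invariant probability measures. Thus $U(c_1w)_*\pi$ is Haar for almost every $w$, and so is $\pi$. This proves (13).

By Skorokhod's representation theorem, we may assume that $(N/n,p/\bar p,\Gamma\mathbb Z^K)$ converges almost surely. In Steps 2 and 3 we fix one convergent sequence whose first two limits are interior points, and we call its limiting lattice $\Lambda$.

Write $\Sigma(N,p)=\Sigma=\Sigma_1+\kappa NN^T$, where $\kappa=2q^2/(p^2M)=O(\sigma^2/M)\to0$. The quantities $\sigma^{2/K}\Sigma_1$, $\sigma^{-1/K}\Gamma$ and $\sqrt\kappa\,\Gamma N$ all converge. Hence $\Gamma\Sigma\Gamma^T$ converges to a matrix $\Sigma_\infty$, which depends on the sequence only through the limits of $N/n$ and $p/\bar p$. Also
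$$\det\Sigma=\Big(\frac KM\Big)^K\Big(1+\frac2K\sum_k\sigma_k^2\Big)\prod_k\sigma_k^2\sim(M_*/M)^K, \tag{14}$$
so $\Sigma_\infty$ is invertible. Let $s_\infty$ be the probability that $0$ is the point of $\Sigma_\infty^{-1/2}\Lambda$ nearest to $Z$.

*Step 2: the estimator (3).* Consider $T\to\infty$ independent $\operatorname{Bin}(r,p)$ observations, with $r\to\infty$ and $rpq\ge c$. We have
$$(y-rp)^2-qy=pq\sqrt{2r(r-1)}\,\varphi_2-p\sqrt{rpq}\,\varphi_1 .$$
Writing bars for sample means, it follows that
$$\bar y=rp+\sqrt{rpq}\,\bar\varphi_1,\qquad1-\hat s^2/\bar y=p-\sqrt2\,q\,\bar\varphi_2+o_P(T^{-1/2}). \tag{15}$$

Each category contains $(1+o_P(1))M/K$ nodes. By (15) and Lyapunov's theorem, $\Sigma_1^{-1/2}(\bar y/p-N)$ and $(p-\hat p)/(p\sqrt\kappa)$ converge jointly to independent standard normal variables. In particular, $\hat p/p\to1$ in probability. The identity
$$\tilde N-N=\frac p{\hat p}\Big(\frac{\bar y}p-N+\frac{p-\hat p}pN\Big)$$
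now gives $\Gamma(\tilde N-N)\Rightarrow N(0,\Sigma_\infty)$.

The diagonal term of $\Sigma(\tilde N,\hat p)$ and the coefficient $\kappa$ are estimated with relative error $o_P(1)$. Moreover, $\sqrt\kappa\,\Gamma(\tilde N-N)=o_P(1)$. Hence $\Gamma\Sigma(\tilde N,\hat p)\Gamma^T\to\Sigma_\infty$ in probability. The boundary of a Voronoi cell is a null set, so the success probability of (3) tends to $s_\infty$.

*Step 3: all estimators.* Reveal the number $p\sum_kN_k$, which can only help. Given this number, the prior weight of $N$ is proportional to $1/\sum_kN_k$ on its support. The optimal estimator is the posterior mode.

Fix finitely many nonzero $\lambda\in\Lambda$. For each one, choose $h\in\mathbb Z^K$ with $\Gamma h\to\lambda$. Write $h=tN+g$ with $\sum_kg_k=0$. Since $\Gamma h$ is bounded,
$$\|g\|=O(\sigma/\sqrt M),\qquad\|h\|=O(\sigma^2/\sqrt M)=o(n).$$
The pair $(N+h,\,p/(1+t))$ gives the same revealed number, and its prior weight is $1+o(1)$ times that of $N$. Let $L_h$ be its likelihood. The posterior mode can equal $N$ only if $\log(L_h/L_0)\le o(1)$ for each chosen $h$.

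Let $h_*$ be the largest $\|h\|_\infty$ among these vectors. As reference law in category $k$, take the binomial law with $N_k+h_*$ trials and mean $N_kp$. For each $h$, including $h=0$, Lemma 1 applies with
$$a=\frac{g_k}{\sigma_k}+o(M^{-1/2}),\qquad b=\frac{h_*}{\sigma_k^2}-\frac{tp}q+o(M^{-1/2}).$$
The likelihood ratio of one node, of type $z$, is therefore $1+s_*+s_h+o_{L^2}(M^{-1/2})$, where
$$s_*=-\frac{h_*}{\sqrt2\,\sigma_z^2}\varphi_2,\qquad s_h=\frac{g_z}{\sigma_z}\varphi_1+\frac{tp}{\sqrt2\,q}\varphi_2 .$$
The score $s_h$ is linear in $h$. Since $N^T\Sigma_1^{-1}g=0$ and $\kappa N^T\Sigma_1^{-1}N\to\infty$, the Sherman–Morrison formula gives
$$M\,\mathbb Es_h^2=g^T\Sigma_1^{-1}g+t^2/\kappa=h^T\Sigma^{-1}h+o(1)\to\lambda^T\Sigma_\infty^{-1}\lambda .$$

The variables $\sqrt Ms_*$ and $\sqrt Ms_h$ have bounded fourth moments. Under the reference law, the log-likelihood ratio of the whole sample is thus
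$$\sum_i(s_*+s_h)(z_i,y_i)-\frac M2\mathbb E(s_*+s_h)^2+o_P(1).$$
Apply the central limit theorem and Le Cam's third lemma [19, Chapter 6] along subsequences. Under the true parameter, jointly over the chosen vectors,
$$\log(L_h/L_0)\Rightarrow Z^T\Sigma_\infty^{-1/2}\lambda-\tfrac12\|\Sigma_\infty^{-1/2}\lambda\|^2 .$$
The right side is nonpositive exactly when $Z$ is at least as close to $0$ as to $\Sigma_\infty^{-1/2}\lambda$. Let the finite set increase to $\Lambda\setminus\{0\}$. The success probability of the posterior mode then has limit superior at most $s_\infty$.

*Step 4: averaging.* By Steps 2 and 3 and Fatou's lemma, both the optimal success probability and that of (3) tend to $\mathbb Es_\infty$. The Haar lattice $\Lambda$ is independent of $\Sigma_\infty$. By invariance and (14), given $\Sigma_\infty$, the lattice $\Sigma_\infty^{-1/2}\Lambda$ has the law of $\sqrt\tau\,\Lambda$ with $\tau=\lim M/M_*$. Since $\Psi_K$ is continuous, the theorem follows. ∎

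### A.8 Proof of Theorem 4

Put $\sigma^2=n/\bar p\le n^2$ and $\tau=T/\sigma^{2+2\theta}$. Constants may now depend on $M$ and $\mathcal U$. Functions of vectors are applied coordinatewise.

**Part (a).** Let $\bar y_i$ and $\hat s_i^2$ be the sample mean and variance at node $i$, and put $\tilde N_i=\bar y_i/(1-\hat s_i^2/\bar y_i)$. Since $\bar p\sqrt T\to\infty$, (15) gives
$$\tilde N_i-N_i=O_P(\sigma^2/\sqrt T),\qquad\log\bar y_i-\log(N_ip_i)=O_P\big(\sigma/(n\sqrt T)\big).$$
Let $\delta=\tau^{-1/4}\sigma^{-\theta}$. Return any $\hat N\in\mathcal N_M$ with
$$\|\hat N-\tilde N\|_\infty\le\sigma\delta,\qquad\operatorname{dist}(\log\bar y-\log\hat N,\ \mathcal U)\le\delta/n .$$
Since $\sigma/\sqrt T=o(\delta)$, the true vector passes with probability tending to one.

Suppose that $N+h$ passes as well, where $h$ has support $S\ne\emptyset$. Then $\|h\|_\infty\le2\sigma\delta$, and $w=\log(1+h/N)$ is within $2\delta/n$ of $\mathcal U$. On vectors supported on $S$, the distances to $\mathcal U$ and to $\mathcal U_S$ are seminorms with the same kernel. So $w$ is within $C\delta/n$ of $\mathcal U_S$. We bound the fraction of vectors $N$ that admit such an $h$.

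Let $k=\dim\mathcal U_S$, and choose $k$ coordinates $S_0\subseteq S$ that determine the elements of $\mathcal U_S$. Fix $N_i$ and $h_i$ for $i\in S_0$. There are at most $(4\sigma\delta)^k$ choices of these nonzero $h_i$. Each remaining $w_i$, $i\in S\setminus S_0$, is then confined to a given interval of length $C\delta/n$.

For such an $i$ we have $|w_i|\asymp|h_i|/n$. As $\delta\to0$, all feasible values of $|h_i|$ lie within a constant factor of each other. For fixed $h_i$, the function $N_i\mapsto w_i$ is monotone, with slope at least $|h_i|/(4n^2)$ in absolute value. The number of feasible $N_i$ is therefore at most
$$1+C\delta n/|h_i|\le C'\delta n/|h_i|,$$
where we used $|h_i|\le2\delta n$. Summing over $h_i$ leaves a fraction $O(\delta)$ of the values of $N_i$.

The fraction of vectors $N$ in question is thus at most
$$C(\sigma\delta)^k\delta^{|S|-k}\le C(\sigma^\theta\delta)^{|S|}\to0 .$$
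There are finitely many sets $S$, which proves (a).

**Part (b).** Extra observations can only help and $\theta>0$, so we may assume $T\ge\sigma^2$. Choose $S$ with $k=\dim\mathcal U_S=\theta|S|$, and let $\Pi$ be the orthogonal projection onto $\mathcal U_S$.

Split $\mathcal N_M$ into a bounded number of boxes of side at most $cn$. For $N$ in a box with corner $N^0$, define
$$\log p(N)=\log(\bar p/3)\,\mathbf 1-\Pi(\log N-\log N^0).$$
For small $c$, these probability vectors are admissible.

Fix $\epsilon\in(0,1)$, and split each box into cells as follows. Fix $N_i$ for $i\notin S$. Locate $\Pi\log N$ to within $\epsilon\sigma^2/(n\sqrt T)$. Locate the component of $(\log N_i)_{i\in S}$ orthogonal to $\mathcal U_S$ to within $\epsilon\sigma/(n\sqrt T)$.

Within a cell, the log-means $\log(N_ip_i(N))$ differ by $O(\epsilon\sigma/(n\sqrt T))$, and the counts differ by $O(\epsilon\sigma^2/\sqrt T)$. In Lemma 1 this gives $|a|+b=O(\epsilon/\sqrt T)$ for each observation. Hence (12) holds for these cells. Since $n\sqrt T\ge\sigma^2$, their number is at most
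$$C_\epsilon\,n^{M-|S|}\Big(\frac{n\sqrt T}{\sigma^2}\Big)^k\Big(\frac{n\sqrt T}\sigma\Big)^{|S|-k}=C_\epsilon\,n^M\tau^{|S|/2}=o(n^M).$$
Thus $\limsup\mathsf S\le C\epsilon$ for every $\epsilon\in(0,1)$. ∎
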